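# Reversible Secrecy Beyond Binary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution $p_{XYZ}$ has reversible secrecy if its distillable key $K_D$ equals its key cost $K_C$. Chitambar, Fortescue and Hsieh showed that when one honest party holds a bit, the reversible distributions form an explicit class called UBI-PD$\downarrow$. They conjectured the same for all alphabets. We settle this conjecture: it is true for honest alphabets of size $3\times3$, and false for $3\times4$ and all larger sizes. We then introduce a new single-copy class. When one honest party has at most three symbols, it consists exactly of the distributions with $K_D=K_C=I(X:Y|Z)$, and a linear program decides membership. For arbitrary finite alphabets, the same class determines when $K_D=H(Y|Z)$. Our main tool reduces many-copy protocols with any number of rounds to a single copy.

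---

Secret key, like entanglement, is a resource that distant parties cannot create by local operations and public communication. Let Alice, Bob and Eve hold many copies of finite random variables $X$, $Y$ and $Z$. The distillable key $K_D$ is the rate at which Alice and Bob can extract secret bits from $p_{XYZ}$ [1,2]. The key cost $K_C$ is the rate of secret bits they need to create it [3,4]. These satisfy [3,5]

$$K_D\le \min_{\overline Z|Z} I(X:Y|\overline Z)\le K_C,$$

where the minimum is over channels applied by Eve. We call $p_{XYZ}$ *reversible* if $K_D=K_C$.

Chitambar, Fortescue and Hsieh [6] found a class of reversible distributions, UBI-PD$\downarrow$. They proved that there are no others when $\min\{|\mathcal X|,|\mathcal Y|\}=2$, and conjectured that there are none in general. In related work they characterized when one-way communication attains $I(X:Y|Z)$, and gave necessary conditions for two-way communication [7]. The difficulty in going further is that $K_D$ is known only for special families [8,9]. It can even vanish while $K_C>0$ [10]. On the quantum side, Dong *et al.* recently classified the $2\times d$ and $3\times d$ states with reversible entanglement [11].

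In this letter we prove three results, each for an arbitrary finite alphabet of Eve. Theorem 1 characterizes the equality $K_D=K_C=I(X:Y|Z)$ when $\min\{|\mathcal X|,|\mathcal Y|\}\le3$. Theorem 2 determines exactly the alphabets for which the conjecture of Ref. [6] holds. Theorem 3 treats arbitrary alphabets under a rank condition, and in particular characterizes $K_D=H(Y|Z)$. All converses allow local randomness and any number of rounds.

***Block Independence and MBI-PD Distributions.*** We first recall the classes of Ref. [6]. A distribution is *block independent* (BI) if

$$p(x,y,z)=\sum_j p(z,j)\,a_{zj}(x)\,b_{zj}(y),$$

where for each $z$ the distributions $a_{zj}$ have disjoint supports $A_{zj}$, and the $b_{zj}$ have disjoint supports $B_{zj}$. The block index $J$ is a function of $(X,Z)$ and also of $(Y,Z)$, and $I(X:Y|Z)=H(J|Z)$. Write $a_z,b_z$ for the distributions of $X,Y$ given $z$, and $A_z,B_z$ for their supports. We call $z$ *correlated* if it has at least two blocks.

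A BI distribution is UBI if some common function of $X$ and $Y$ determines $J$ given $Z$. It is UBI-PD if it becomes UBI after public messages $M$ with $I(M:J|Z)=0$. A distribution is UBI-PD$\downarrow$ if $p_{XY\overline Z}$ is UBI-PD for some channel $\overline Z|Z$, with messages that also satisfy $I(Z:J|M\overline Z)=0$. In that case $K_D=K_C=I(X:Y|\overline Z)$ [6].

Let $\langle f,a\rangle=\sum_xf(x)a(x)$. A function $f$ on $\mathcal X$ is *balanced at $z$* if $\langle f,a_{zj}\rangle$ does not depend on $j$. It is *balanced* if this holds at every $z$. The same terms apply to functions on $\mathcal Y$. A single message satisfies $I(M:J|Z)=0$ iff the probability of each of its values is a balanced function of the sender's symbol.

**Lemma 1.** *(a) If $p$ is BI, then $K_C\le I(X:Y|Z)$.*

*(b) If $p$ is reversible, there is a channel $\overline Z|Z$ such that $p_{XY\overline Z}$ is BI and $K_D(p)=K_D(p_{XY\overline Z})=I(X:Y|\overline Z)$. Its block index satisfies $I(Z:J|\overline Z)=0$.*

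*(c) If $K_D=K_C=I(X:Y|Z)$, then $p$ is BI.*

Part (a) and the first sentence of (b) follow from Winter's formula for $K_C$ [4] and Lemma 2 of Ref. [6]. The rest is proved in Appendix A.

The UBI classes require the key to come from a variable that both parties can compute. We drop this requirement. Let $p$ be BI, let $M$ be the transcript of a finite single-copy protocol, and let Alice generate $K$ from $(X,M)$. Define the *defect*

$$\delta=I(M:J|Z)+H(J|KZM)+I(K:Z|YM),$$

and let $\Delta(p)$ be its infimum over all such $M$ and $K$. One-way distillation [1] from $K$ achieves the rate

$$I(K:Y|M)-I(K:Z|M)=I(K:Y|ZM)-I(K:Z|YM)\ge H(J|Z)-\delta. \tag{1}$$

This is an instance of the Gohari–Anantharam lower bound [8]. When $M$ is one message from Alice, the conditions for $\delta=0$ are those of Lemma 4 in Ref. [7].

We call a BI distribution *Markov block independent under public discussion* (MBI-PD) if $\delta=0$ is attained, possibly with Alice and Bob exchanged. This class contains UBI-PD. By Eq. (1) and Lemma 1(a), its members satisfy $K_D=K_C=I(X:Y|Z)$.

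***A Reversible Distribution Outside UBI-PD$\downarrow$.*** Let $Z$ be uniform on $\{1,2,3\}$. Given $Z=1,2,3$, let $Y$ be uniform on $\{1,3\}$, $\{1,4\}$, $\{2,4\}$ respectively. Given $Y$ and $Z$, let $X$ be uniform on $\{Y-1,Y\}\cap\{1,2,3\}$.

**Proposition 1.** *This distribution has $K_D=K_C=1$. No tensor power of it is UBI-PD$\downarrow$, even if messages may be randomized.*

*Proof.* For each $z$, the two possible values of $Y$ lead to disjoint sets of values of $X$. So $p$ is BI with $J=Y$ and $I(X:Y|Z)=1$. Since $X-Y-Z$ is a Markov chain, $K=X$ has zero defect with no messages. Hence $K_D=K_C=1$.

Suppose that $\overline Z$ makes $p$ UBI-PD$\downarrow$. Then $I(X:Y|\overline Z)=1$. The chain $X-Y-Z-\overline Z$ gives

$$I(X:Z|\overline Z)=I(X:Y|\overline Z)-I(X:Y|Z)=0 .$$

Thus $p(x|z)=p(x|\overline z)$ whenever $p(z,\overline z)>0$. The three distributions $a_z$ are distinct, so $\overline Z$ determines $Z$ and has the same blocks.

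A balanced $f$ on $\mathcal X$ satisfies $f(1)=f(3)$ and $2f(1)=f(2)+f(3)$. A balanced $g$ on $\mathcal Y$ satisfies $g(3)=g(1)=g(4)=g(2)$. Both are constant. By induction on the rounds, any $M$ with $I(M:J|\overline Z)=0$ is independent of the source. The support of $p_{XY}$, viewed as a bipartite graph, is a connected path. So there is no nonconstant common function, and $p$ never becomes UBI.

The same argument applies to tensor powers once we know that their balanced functions are constant. Averaging such a function against fixed blocks in all coordinates but one gives a balanced, hence constant, function of that coordinate. The $a_{zj}$ span $\mathbb R^{\mathcal X}$ and the $b_{zj}$ span $\mathbb R^{\mathcal Y}$, so the function itself is independent of that coordinate. ∎

***When Does a BI Distribution Attain $I(X:Y|Z)$?*** To prove converses, we compare $p$ with the decoupled distribution

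$$r(x,y,z)=p(z)\,a_z(x)\,b_z(y).$$

Recall that a protocol produces the transcript $t$ with a probability of the form $f_t(x)g_t(y)$.

**Lemma 2.** *Let $p$ be BI with $K_D=I(X:Y|Z)$. For every $\eta>0$ there are a single-copy protocol $(f_t,g_t)_t$ and a distribution $q$ of finite variables $XYZTK$, with $q_{XYZ}=p$, such that:*

*(i) $q_{XZT}$ and $q_{YZT}$ are within $\ell_1$ distance $\eta$ of the corresponding marginals of $r(x,y,z)f_t(x)g_t(y)$;*

*(ii) under $q$, each of the following is at most $\eta$:*

$$I(TK:Z|XY),\quad I(K:Z|XT),\quad I(K:Z|YT),\quad I(T:J|Z),\quad H(J|KZT).$$

The lemma holds for all alphabets and is proved in Appendix B. Letting $\eta\to0$ gives an exact version (Appendix C), in which $\nu$ and $\nu'$ play the roles of the posteriors given $T$ and given $TK$.

**Lemma 3.** *Under the same hypothesis, there are random functions $f\ge0$ on $\mathcal X$ and $g\ge0$ on $\mathcal Y$, and random distributions $\nu,\nu'$ of $XYZ$, with $\mathbb E\nu=p$, $\mathbb E[\nu'|f,g,\nu]=\nu$, and*

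$$\mathbb E[f(x)g(y)]=1\quad\text{whenever } r(x,y)>0. \tag{2}$$

*Almost surely, wherever the conditional probabilities are defined,*

$$\nu(x,z)=p(x,z)f(x)\langle g,b_z\rangle,\qquad \nu(y,z)=p(y,z)g(y)\langle f,a_z\rangle, \tag{3}$$

$$\nu(j|z)=p(j|z),\qquad H_{\nu'}(J|Z)=0, \tag{4}$$

$$\nu'(z|x)=\nu(z|x),\qquad \nu'(z|y)=\nu(z|y),\qquad \nu'(z|x,y)=p(z|x,y). \tag{5}$$

Call $z$ *alive* if $\nu(z)>0$, that is, if $\langle f,a_z\rangle\langle g,b_z\rangle>0$. Lemma 3 has three consequences.

**(P1)** Both $f$ and $g$ are balanced at every alive $z$. This is Eq. (3) combined with Eq. (4).

**(P2)** If $z$ is alive, $x\in A_{zj}$ and $\nu'(x)>0$, then $\nu'(j|z)=1$. The same holds for $y\in B_{zj}$. Indeed, $\nu(x)>0$ gives $f(x)>0$, and hence $\nu(x,z)>0$. Then $\nu'(x,z)>0$ by Eq. (5), and Eq. (4) applies.

**(P3)** If $x\in A_{zj}$ and $y\in B_{zj'}$ with $j\ne j'$, then $p(x,y)=0$. Otherwise $\nu'(x,y)>0$ with positive probability. On that event $f(x)g(y)>0$, so $z$ is alive, contradicting (P2).

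Property (P3) was obtained for one-way protocols, and in special cases for two-way protocols, in Ref. [7].

***Reversibility with a Ternary Alphabet.*** Let $\alpha$ be a partition of a possibly empty subset $A\subseteq\mathcal X$. We say that $y$ is *compatible* with $\alpha$ if two conditions hold:

1. For every correlated $z$ with $y\in B_z$, we have $A_z\subseteq A$, and no part of $\alpha$ meets two of the sets $A_{zj}$.
2. Conditioned on $Y=y$ and $X\in A$, the part containing $X$ is independent of $Z$. (This is vacuous if the event has probability zero.)

Consider the following linear program in functions $g_\alpha\ge0$ on $\mathcal Y$:

$$\sum_\alpha g_\alpha=1,\qquad g_\alpha\text{ is balanced},\qquad g_\alpha(y)=0\text{ unless $y$ is compatible with }\alpha. \tag{6}$$

**Theorem 1.** *Let $|\mathcal X|\le3$, with $\mathcal Y$ and $\mathcal Z$ arbitrary. The following are equivalent:*

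*(i) $K_D=K_C=I(X:Y|Z)$;*

*(ii) $p$ is MBI-PD;*

*(iii) $p$ is BI and the program (6) is feasible.*

*Consequently, every reversible distribution with $\min\{|\mathcal X|,|\mathcal Y|\}\le3$ has a channel $\overline Z|Z$ for which $p_{XY\overline Z}$ is MBI-PD and $K_D(p)=I(X:Y|\overline Z)$.*

*Proof.* We have seen that (ii) implies (i). The last statement follows from the equivalence and Lemma 1(a,b).

Assume (iii). Bob announces $\alpha$ with probability $g_\alpha(Y)$. Alice announces whether $X\in A$. She lets $K$ be the part containing $X$, or a constant if $X\notin A$. Bob's message is balanced, and Alice's answer is always yes when $Z$ is correlated. So $I(M:J|Z)=0$. Conditions 1 and 2 make the other two terms of the defect vanish, which proves (ii).

Now assume (i). Then $p$ is BI by Lemma 1(c), so Lemma 3 applies. Discard symbols of probability zero, and call $x$ a *neighbor* of $y$ if $p(x,y)>0$. Let $\mathcal Y_c$ be the union of the $B_z$ over correlated $z$. We assign each $y\notin\mathcal Y_c$ to the empty partition, which does not affect balance. If $|\mathcal X|\le2$, we assign all of $\mathcal Y_c$ to the partition of $\mathcal X$ into singletons, and (P3) gives compatibility. So let $|\mathcal X|=3$. We split the expectation in Eq. (2) according to whether $f$ is constant.

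*Outcomes with $f$ constant.* Rescale so that $f=1$. Then $g$ is balanced: (P1) covers the alive $z$, and $g$ vanishes on $B_z$ for the others. Write $x\perp x'$ if $x$ and $x'$ lie in different blocks of some alive $z$. We find a partition compatible with every $y\in\mathcal Y_c$ that has $g(y)>0$. Note that every $z$ occurring with such a $y$ is alive.

- If no pair satisfies $\perp$, there is no such $y$.
- If exactly one pair $x\perp x'$ does, every alive correlated $z$ has blocks $\{x\}$ and $\{x'\}$ on Alice's side. These two singletons form a compatible partition by (P3).
- If at least two pairs do, then $\not\perp$ is an equivalence relation on the three symbols. Let $\alpha$ consist of its classes. Condition 1 holds by construction. By (P3), $y$ has at most two neighbors. Condition 2 is trivial unless it has two, $x$ and $x'$, with $x\perp x'$. In that case, since $\nu(y)>0$, we may take an outcome $\nu'$ with $\nu'(y)>0$. By (P2) it gives weight to only one of them, say $x$. Equations (3) and (5) give $p(z|x,y)=\nu'(z|y)=\nu(z|y)=p(z|y)$. Hence also $p(z|x',y)=p(z|y)$, which proves condition 2.

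Taking the expectation of $g$ over the outcomes that lead to each $\alpha$ gives balanced functions on $\mathcal Y_c$ with compatible supports.

*The remaining weight.* For $y\in\mathcal Y_c$ put $g_0(y)=1-\mathbb E[g(y);\,f\text{ constant}]$. This function is balanced. By Eq. (2),

$$g_0(y)=\mathbb E[f(x)g(y);\,f\text{ nonconstant}]\ge0\qquad\text{for }x\in A_z,\ y\in B_z .$$

For correlated $z$, let $L_z$ be the space of functions on $\mathcal X$ balanced at $z$. It contains the constants and has dimension at most two.

Suppose that $g_0(y)>0$ and $y\in B_z\cap B_{z'}$, where $z$ and $z'$ are correlated and possibly equal. Each of $A_z,A_{z'}$ contains at least two of the three symbols, so they share some $x$. There is then an outcome with $f$ nonconstant and $f(x)g(y)>0$. Both $z$ and $z'$ are alive in it, so (P1) gives $L_z=L_{z'}=\mathrm{span}\{1,f\}$.

Thus each $y$ with $g_0(y)>0$ determines a single plane $L(y)$. For each plane $L$, the restriction of $g_0$ to $\{y:L(y)=L\}$ is balanced, because on each correlated $B_z$ it equals either $g_0$ or zero. If $L_z=L$, then $z$ has two blocks and $a_{z1}-a_{z2}$ is normal to $L$. So $L$ determines the pair $\{A_{z1},A_{z2}\}$. By (P3), this partition is compatible with every $y$ having $L(y)=L$.

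Adding the two contributions gives a solution of (6). ∎

***Returning to the Conjecture.*** We can now find the full range of the characterization in Ref. [6], including the processing by Eve.

**Theorem 2.** *Fix $\mathcal X$ and $\mathcal Y$. The equivalence "$K_D=K_C$ iff $p$ is UBI-PD$\downarrow$" holds for all distributions on these alphabets, with arbitrary finite $\mathcal Z$, if and only if*

$$\min\{|\mathcal X|,|\mathcal Y|\}\le2\qquad\text{or}\qquad|\mathcal X|=|\mathcal Y|=3 .$$

*Proof.* All other alphabets contain the example of Proposition 1, up to exchanging the parties.

For the listed alphabets, let $p$ be reversible and take $\overline Z$ from Lemma 1(b). Blocks now refer to $p_{XY\overline Z}$, and we write $z$ for values of $\overline Z$. Define $\mathcal X_c$ in the same way as $\mathcal Y_c$. We show that $p_{XY\overline Z}$ becomes UBI once the parties announce whether $X\in\mathcal X_c$ and whether $Y\in\mathcal Y_c$. These messages are constant for correlated $z$. Hence $I(M:J|\overline Z)=0$ and $I(Z:J|M\overline Z)=I(Z:J|\overline Z)=0$, as required. Only the branch with two answers yes needs attention.

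If $|\mathcal Y_c|\le2$, then by (P3) each $x\in\mathcal X_c$ has exactly one neighbor in $\mathcal Y_c$. So $Y$ is a common function on this branch, and it determines $J$. The case $|\mathcal X_c|\le2$ is symmetric.

It remains to treat $\mathcal X_c=\mathcal X$ and $\mathcal Y_c=\mathcal Y$, both of size three. Take a solution of (6).

Suppose that some $g_\alpha$ is nonconstant. Then for every correlated $z$, the functions on $\mathcal Y$ balanced at $z$ form the plane $\mathrm{span}\{1,g_\alpha\}$. So all correlated $z$ have the same two blocks on Bob's side, and these cover $\mathcal Y$. By (P3), the label of that block is a common function, and it determines $J$.

Otherwise some $\alpha$ is compatible with every $y$, and it partitions all of $\mathcal X$. Let $K$ be the part containing $X$. It determines $J$ given $\overline Z$, and $K-Y-\overline Z$ is a Markov chain. If $K$ is a function of $Y$, we are done.

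If not, some $y$ allows two values of $K$. A correlated $z$ with $y\in B_z$ then has blocks $\{2,3\}$ and $\{1\}$ on Alice's side, after relabeling, and $\alpha$ consists of singletons. Hence $X-Y-\overline Z$ is a Markov chain, so the neighbor set of any symbol in any $B_{zj}$ is exactly $A_{zj}$. In particular, $y$ has neighbor set $\{2,3\}$ and some $y'$ has neighbor set $\{1\}$. Bob's third symbol lies in a different block from $y$ or from $y'$, for some correlated $z$. Its neighbor set is therefore $\{1\}$ or is contained in $\{2,3\}$.

So the indicator of $X=1$ is a common function. Any two of Bob's symbols with the same value of this indicator share a neighbor, and so cannot lie in different blocks of one $z$. The indicator therefore determines $J$ given $\overline Z$. ∎

***Arbitrary Alphabets.*** Lemma 2 is also tight whenever the marginal on $XZ$ suffices to reconstruct the dependence on $Y$.

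**Theorem 3.** *Let the alphabets be arbitrary finite sets.*

*(a) Suppose that $p$ is BI, and that for each $x$ the distributions $p_{Z|X=x,Y=y}$ with $p(x,y)>0$ are linearly independent. Then $K_D=K_C=I(X:Y|Z)$ iff $\Delta(p)=0$.*

*(b) A distribution satisfies $K_D=H(Y|Z)$ iff $H(Y|XZ)=0$ and it is MBI-PD. All such distributions are reversible.*

The proof is given in Appendix D.

***Conclusions.*** The class UBI-PD$\downarrow$ describes reversible secrecy for binary and $3\times3$ alphabets, and for no larger ones. What it misses is that Alice can convey a variable to Bob at no loss of key without that variable being a common function. Allowing this step gives an exact criterion for $K_D=K_C=I(X:Y|Z)$ when one party is ternary, and for $K_D=H(Y|Z)$ in general.

We have not classified all reversible distributions. When Eve must degrade $Z$ and the alphabets are $3\times d$ with $d\ge4$, Theorem 1 gives only a necessary condition. When both alphabets have at least four symbols, we do not know whether Lemma 2 is tight outside Theorem 3.

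---

## Supplemental Material

Constants in $O(\cdot)$ depend only on $p$. We repeatedly use that $H(U|V)$ is uniformly continuous in total variation, with a modulus depending only on the alphabet of $U$.

## Appendix A: Optimal Distillation Protocols

Let $p$ be BI with $K_D=H(J|Z)$. There are $n$-copy protocols with transcript $\Pi$, in which Alice and Bob output keys $K_0,K_0'$ of $O(n)$ bits, such that

$$\Pr[K_0\ne K_0']\to0,\qquad H(K_0|Z^n\Pi)\ge nH(J|Z)-o(n).$$

Each message and each key is drawn from a kernel that depends on its owner's symbols and on the earlier messages.

The two keys are independent given $X^n\Pi$, and also given $Y^n\Pi$. They are independent given $J^nZ^n\Pi$ too, since protocols preserve the conditional independence of $X^n$ and $Y^n$. By Fano's inequality, the entropy of $K_0$ is $o(n)$ under each of these three conditionings. In particular $I(J^n:K_0|Z^n\Pi)\ge nH(J|Z)-o(n)$. Since

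$$nH(J|Z)=I(J^n:\Pi|Z^n)+I(J^n:K_0|Z^n\Pi)+H(J^n|Z^n\Pi K_0),$$

there are positive integers $\ell=o(n)$ with

$$H(K_0|X^n\Pi),\ \ H(K_0|Y^n\Pi),\ \ I(J^n:\Pi|Z^n),\ \ H(J^n|Z^n\Pi K_0)\ \le\ \ell. \tag{A1}$$

*Proof of the rest of Lemma 1.* Take $\overline Z$ as in the first sentence of (b), and take optimal protocols against $Z$. They are also optimal against $\overline Z$, so $H(K_0|J^n\overline Z^n\Pi)=o(n)$. Therefore

$$nH(J|\overline Z)-o(n)\le H(K_0|Z^n\Pi)=H(K_0|Z^n\overline Z^n\Pi)\le nH(J|Z\overline Z)+o(n),$$

which gives $I(Z:J|\overline Z)=0$. It follows that

$$I(X:Y|Z)=I(X:Y|Z\overline Z)=H(J|\overline Z)+I(X:Y|JZ\overline Z).$$

Under the hypothesis of (c), the last term vanishes. So each $p_{XY|z}=p_{XY|z\overline z}$ splits into product blocks with disjoint supports, and $p$ is BI. ∎

## Appendix B: Reduction to a Single Copy

Here we prove Lemma 2. The argument combines several known devices: pinning coordinates to remove correlations [12,13], conditionally independent copies [14], comparison with a conditionally independent source [15], and single-letterization of interactive protocols [16,17]. A choice among many scales is also used, for the quantum problem, in Ref. [11].

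Fix an integer $\rho\ge3$. Put $\epsilon=1/\rho$, $c=\log|\mathcal X||\mathcal Y||\mathcal Z|$, $L=\lceil c\rho\rceil$ and $R=\rho^{3L}$. We take $n$ large with $\rho$ fixed. The symbol $\epsilon'$ denotes quantities that tend to zero with $\epsilon$, uniformly for such $n$.

Let Alice first announce a uniformly random permutation, which both parties apply to their coordinates. This preserves (A1) and makes all information quantities invariant under permuting the coordinates.

**Step 1: Pinning.** The function $u(m)=H(X_nY_n|Z^n\Pi X^mY^m)$ is nonincreasing and lies in $[0,c]$. Hence some $s=\ell(R+1)^j$ with $0\le j<L$ satisfies $u(s)-u(s+sR)\le\epsilon$.

Append $X^s$ and $Y^s$ to the transcript as two further messages. From now on, $\Pi=(M_1,M_2,\dots)$ denotes this longer transcript, and $\Xi=(Z^n,\Pi)$. The bounds (A1) hold with $O(s)$ in place of $\ell$, and the symmetry persists among the last $n-s$ coordinates.

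Let $W=\{s+1,\dots,s+sR\}$, and let $O$ be its complement. Then $|W|=o(n)$, and

$$I(X_jY_j:X_{W\setminus j}Y_{W\setminus j}|\Xi)\le\epsilon\qquad(j\in W). \tag{B1}$$

**Step 2: Decoupling.** Given $\Xi$, draw $\tilde X^n$ and $\tilde Y^n$ from the conditional laws of $X^n$ and $Y^n$. Draw them independently of each other and of all the original variables. Put $V_j=(\tilde X_j,\tilde Y_j,Z_j)$.

Let $\tilde P$ be the law of $(V^n,\Pi)$, and let $Q$ be the law obtained by running the same protocol on $r^{\otimes n}$. The function $\log(\tilde P/Q)$ is a function of $(x^n,z^n,\pi)$ plus a function of $(y^n,z^n,\pi)$. Its mean can therefore be computed under the original law, which gives

$$D(\tilde P\|Q)=I(X^n:Y^n|Z^n)-I(X^n:Y^n|Z^n\Pi)=I(J^n:\Pi|Z^n)=O(s). \tag{B2}$$

**Step 3: Choosing a scale.** For $D\subseteq W$, let $\Gamma_D=(\Pi,Z_O,V_{W\setminus D})$. For $i\in D$, the quantity $h(|D|)=H(V_i|\Gamma_D)$ is nondecreasing in $|D|$ and lies in $[0,c]$. Hence some $e=s\rho^{3j}$ with $0\le j<L$ satisfies

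$$h(\rho^3e)-h(e)\le\epsilon. \tag{B3}$$

Put $d=\rho e$ and $d'=\rho d$, so that $d+2d'\le\rho^3e\le|W|$. Fix $D\subseteq W$ of size $d$, and fix $i\in D$.

**Step 4: The single-copy protocol.** For $0\le\alpha,\beta<d'$, choose disjoint sets $S_X,S_Y\subseteq W\setminus D$ of sizes $\alpha,\beta$. Define

$$C_{\alpha\beta}=\big(Z_O,\ \tilde X_{S_X},\ \tilde Y_{S_Y},\ V_{W\setminus(D\cup S_X\cup S_Y)}\big),$$

$$\sigma_A(\alpha,\beta)=\sum_{k\text{ Alice}}I(M_k:V_i|\tilde X_iC_{\alpha\beta}M_{<k}).$$

Define $\sigma_B$ likewise, using Bob's rounds and $\tilde Y_i$.

Fix $\beta$, and take disjoint $S,E,S_Y\subseteq W$ of sizes $d',d-1,\beta$. Let $G=(Z_O,\tilde X_S,\tilde Y_{S_Y},V_{W\setminus(S\cup E\cup S_Y)})$. By symmetry and the chain rule along $S$,

$$\sum_{\alpha<d'}\sigma_A(\alpha,\beta)=\sum_{k\text{ Alice}}I(M_k:V_S|GM_{<k})\le cd+\sum_{k\text{ Alice}}I(M_k:V_S|GV_EM_{<k}).$$

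Under $Q$, the variables $\tilde X^n$ and $(V_S,\tilde Y^n)$ are independent given $GV_E$, and they remain so given $M_{<k}$. So under $Q$, each of Alice's messages is independent of $V_S$ given $GV_EM_{<k}$. By the chain rule for relative entropy, the last sum is at most $D(\tilde P\|Q)$.

The same argument applies to $\sigma_B$. Averaging over $(\alpha,\beta)$, we find a pair with $\sigma_A+\sigma_B\le2(cd+O(s))/d'=O(\epsilon)$. Fix this pair, and put $C=C_{\alpha\beta}$ and $T=(C,\Pi)$.

The variable $C$ is a function of $(Z_O,V_{W\setminus D})$. Convexity of relative entropy, its superadditivity for product references, and symmetry give

$$D(\tilde P_{V_iC}\|r\times\tilde P_C)\le D(\tilde P\|Q)/d=O(\epsilon).$$

Now define a single-copy protocol. Alice announces an independent sample of $C$. The parties then speak in turn, using the kernels $\tilde P(M_k|\tilde X_i,C,M_{<k})$ and $\tilde P(M_k|\tilde Y_i,C,M_{<k})$, extended arbitrarily where undefined. Write its transcript probabilities as $f_t(x)g_t(y)$. By the chain rule,

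$$D(\tilde P_{V_iT}\,\|\,r f_tg_t)=D(\tilde P_{V_iC}\|r\times\tilde P_C)+\sigma_A+\sigma_B=O(\epsilon). \tag{B4}$$

**Step 5: Exchanging the copies for the originals.** Let $\mathcal G=(\Xi,\tilde X_{W\setminus D},\tilde Y^n)$. We claim that for every function $F$ of $\mathcal G$,

$$\big|H(Z_D|X_DF)-H(Z_D|\tilde X_DF)\big|\le d\epsilon'. \tag{B5}$$

Order $D$. For $j\in D$, let $\mathcal G_j$ consist of $\mathcal G$, the originals $X_k$ for $k\in D$ before $j$, and the copies $\tilde X_k$ for $k\in D$ after $j$. By (B1), both $I(X_j:\mathcal G_j|\Xi)$ and $I(\tilde X_j:\mathcal G_j|\Xi)$ are at most $\epsilon$. Also, $X_j$ and $\tilde X_j$ have the same law given $\Xi$. By Pinsker's inequality, the laws of $(\mathcal G_j,X_j)$ and $(\mathcal G_j,\tilde X_j)$ are $O(\sqrt\epsilon)$-close.

We can therefore couple them so that they share $\mathcal G_j$ and their last entries differ with probability $O(\sqrt\epsilon)$. By Fano's inequality, replacing one last entry by the other changes the conditional entropy of $Z_D$ by at most $\epsilon'$. Summing over $j$ proves (B5).

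Since $T$ is a function of $\mathcal G$, we have also shown that the laws of $(X_i,Z_i,T)$ and $(\tilde X_i,Z_i,T)$ are $O(\sqrt\epsilon)$-close. The same statements hold for $Y$.

Let $K=(K_0,J_O)$, and let $q$ be the law of $(X_i,Y_i,Z_i,T,K)$. Part (i) of the lemma now follows from (B4).

**Step 6: The five information bounds.** Put $G_0=(Z_{D^c},\Pi)$. Under $Q$, the variables $Z_D$ and $\tilde X^n$ are independent given $\tilde X_DG_0$. Hence (B2) gives

$$I(Z_D:X^n|X_DG_0)=I(Z_D:\tilde X^n|\tilde X_DG_0)=O(s). \tag{B6}$$

*The bounds on $I(K:Z|XT)$ and $I(K:Z|YT)$.* The copies are independent of $X^n$ given $\Xi$, so (B6) also gives $I(Z_D:X^n|X_D\Gamma_D)=O(s)$. Using (A1), this bound, and (B5) in turn,

$$H(Z_D|X^nK_0\Gamma_D)\ge H(Z_D|\tilde X_D\Gamma_D)-d\epsilon'. \tag{B7}$$

Choose $D'\subset D\setminus\{i\}$ of size $e-1$. Dropping $\tilde X_{D'}$ from the conditioning costs at most $ce$. The chain rule over $D\setminus D'$ and symmetry then give

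$$H(Z_D|\tilde X_D\Gamma_D)\ge(d-e)\,H(Z_i|\tilde X_i\Gamma_{D'\cup\{i\}})-ce. \tag{B8}$$

The variable $T$ is a function of $\Gamma_{D'\cup\{i\}}$, and it determines $\Gamma_{D\cup S_X\cup S_Y}$. So (B3) gives $I(V_i:\Gamma_{D'\cup\{i\}}|T)\le\epsilon$. Together with Step 5, this yields

$$H(Z_i|\tilde X_i\Gamma_{D'\cup\{i\}})\ge H(Z_i|\tilde X_iT)-\epsilon\ge H(Z_i|X_iT)-\epsilon'. \tag{B9}$$

Now $(X_i,T,K)$ is a function of $(X^n,K_0,\Gamma_D)$. Subadditivity, symmetry and (B7)–(B9) give

$$H(Z_i|X_iTK)\ge\tfrac1dH(Z_D|X^nK_0\Gamma_D)\ge H(Z_i|X_iT)-\epsilon'.$$

The argument for $Y$ is identical, since (A1) also bounds $H(K_0|Y^n\Pi)$.

*The bound on $I(TK:Z|XY)$.* The transcript is generated from $X^nY^n$, so $H(Z_D|X^nY^nG_0)=dH(Z|XY)$. Given $\Xi$, the two copies are independent of each other and of the originals. Hence

$$I(Z_D:\tilde X_{W\setminus D}\tilde Y_{W\setminus D}|X^nY^nG_0)\le I(Z_D:\tilde X_{W\setminus D}|X_DG_0)+I(Z_D:\tilde Y_{W\setminus D}|Y_DG_0).$$

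By (B5) and (B6), each term on the right is at most $d\epsilon'$. Using (A1) once more,

$$H(Z_i|X_iY_iTK)\ge\tfrac1dH(Z_D|X^nY^nK_0\Gamma_D)\ge H(Z|XY)-\epsilon'.$$

*The bound on $I(T:J|Z)$.* The variable $T$ is generated from $\Xi$, and the $J_k$ are independent given $Z^n$. So

$$I(T:J_i|Z_i)\le I(\Pi:J_i|Z^n)\le O(s)/(n-s)\to0 .$$

*The bound on $H(J|KZT)$.* Let $O'=(O\setminus\{1,\dots,s\})\cup\{i\}$, which has $n-o(n)$ elements. By (A1),

$$H(J_{O'}|Z_{O\cup\{i\}}\Pi K_0)\le O(s)+c|W|=o(n).$$

By symmetry, the chain rule along $O'$ has nonincreasing terms, so its last term tends to zero. With $i$ placed last, that term is an upper bound on $H(J_i|KZ_iT)$.

Taking $\rho$ large and then $n$ large proves Lemma 2. ∎

## Appendix C: Passing to the Limit

Here we prove Lemma 3. Normalize $f_t$ and $g_t$ to probability vectors $\hat f_t$ and $\hat g_t$. Let $\lambda$ be the measure that gives weight $\|f_t\|_1\|g_t\|_1$ to each pair $(\hat f_t,\hat g_t)$. Then

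$$\int\hat f(x)\hat g(y)\,d\lambda=1\quad\text{for all }x,y,$$

so $\lambda$ has total mass $|\mathcal X||\mathcal Y|$. Put $\omega=\sum_{x,y}r(x,y)\hat f(x)\hat g(y)$. By Lemma 2(i), the law of $(\hat f_T,\hat g_T)$ under $q$ is within $\eta$ of $\omega\lambda$.

Let $\nu$ and $\nu'$ be the posteriors of $XYZ$ given $T$ and given $TK$. By compactness, both $\lambda$ and the law of $(\hat f_T,\hat g_T,\nu,\nu')$ converge weakly along some sequence $\eta\to0$. The identities $\mathbb E\nu=p$ and $\mathbb E[\nu'|\hat f,\hat g,\nu]=\nu$ pass to the limit.

In the limit, $(\hat f,\hat g)$ has law $\omega\lambda$, so $\omega>0$ almost surely. Set $f=\hat f/\omega$ and $g=\hat g$. If $r(x,y)>0$, then $\hat f(x)\hat g(y)$ vanishes wherever $\omega$ does, and Eq. (2) follows.

By Lemma 2(i), the continuous function $|\omega\,\nu(x,z)-p(x,z)\hat f(x)\langle\hat g,b_z\rangle|$ has mean $O(\eta)$. The same holds for $Y$, which gives Eq. (3).

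Finally, each quantity in Lemma 2(ii) is the mean of a continuous function of $(\nu,\nu')$. For example, $I(K:Z|XT)=\mathbb E[H_\nu(Z|X)-H_{\nu'}(Z|X)]$. All five means vanish in the limit. The equality condition in the concavity of conditional entropy gives Eqs. (4) and (5). ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Sufficiency follows from Eq. (1) and Lemma 1(a). For necessity, take $q$ and the protocol from Lemma 2. Run the protocol on $p$, let Alice draw $K$ from $q(k|x,t)$, and call the resulting law $P$. We show that $P$ is close to $q$.

The statement about $q_{YZT}$ in Lemma 2(i), together with $I(T:J|Z)\le\eta$, gives

$$\sum_{t,z,j}p(z,j)\,\langle f_t,a_z\rangle\,\big|\langle g_t,b_{zj}\rangle-\langle g_t,b_z\rangle\big|=O(\sqrt\eta).$$

For $x\in A_{zj}$ we have $P(x,z,t)=p(x,z)f_t(x)\langle g_t,b_{zj}\rangle$. Since $a_{zj}\le a_z/p(j|z)$, the last estimate and Lemma 2(i) give $\|P_{XZT}-q_{XZT}\|_1=O(\sqrt\eta)$. The bound on $I(K:Z|XT)$ extends this to the marginals on $XZTK$.

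The law $P$ has the form $P(x,y,t,k)\,p(z|x,y)$. By the bound on $I(TK:Z|XY)$, the law $q$ has the same form up to $O(\sqrt\eta)$. By hypothesis, for each $x$ the linear map $w\mapsto\sum_yw(y)\,p_{Z|x,y}$ is injective on functions supported on $\{y:p(x,y)>0\}$. So it has a bounded inverse on its range. Applying this inverse for each $(x,t,k)$ gives $\|P-q\|_1=O(\sqrt\eta)$.

The defect is at most $3\eta$ under $q$. By uniform continuity it tends to zero under $P$, and so $\Delta(p)=0$.

**Part (b).** Since $K_D\le I(X:Y|Z)$, the equality $K_D=H(Y|Z)$ forces $H(Y|XZ)=0$. Under this condition $p$ is BI with $J=Y$, so sufficiency is immediate. Moreover, for fixed $x$ the distributions $p_{Z|x,y}$ have disjoint supports, so part (a) applies. It remains to show that if $\Delta(p)=0$, then the infimum is attained.

Let $\Delta_0$ be the infimum of the defect when there are no messages. It is attained, because Carathéodory's theorem bounds the alphabet of $K$. The defect is uniformly continuous in the source, uniformly over protocols. Hence $\Delta$ and $\Delta_0$ are continuous on the distributions supported inside the support of $p$.

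We use induction on the number of values of $Z$. If there is only one, take $K=X$. Otherwise, consider the bipartite graph whose edges are the pairs $(y,z)$ with $p(y,z)>0$.

If this graph is disconnected, Bob announces the component. The component is a function of $Y$ and also of $Z$, so the defect of any protocol is the average of its defects on the components. Each component therefore has $\Delta=0$, and induction applies.

Suppose that the graph is connected. Let $\mu(\nu)$ be the smallest probability that a distribution $\nu$ gives to an edge. We need a uniform form of the strong data-processing inequality [18]. If $\mu(\nu)\ge\gamma$ and $M-Y-Z$ is a Markov chain, then

$$I(M:Y)\le O(\gamma^{-2})\,I(M:Y|Z). \tag{D1}$$

To see this, let $P_y$, $P_z$ and $P_M$ be the laws of $M$ given $y$, given $z$, and unconditionally. Relative entropy dominates the squared Hellinger distance $\mathsf h^2$. So $\mathsf h^2(P_y,P_z)=O(I(M:Y|Z)/\gamma)$ on every edge. The triangle inequality along paths, followed by convexity, gives the same bound for $\mathsf h^2(P_y,P_M)$. Since $P_y\le P_M/\gamma$, we have

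$$D(P_y\|P_M)=O\big(\chi^2(P_y\|P_M)\big)=O\big(\mathsf h^2(P_y,P_M)/\gamma\big),$$

which proves (D1).

Fix $0<\gamma<\mu(p)$ and take a protocol of defect at most $\gamma^3$. Stop it when the posterior first has $\mu<\gamma$, or when it ends. Let $M'$ be the stopped transcript and $\nu$ the posterior of $XYZ$. The total defect equals $I(M':Y|Z)$ plus the mean defect of the continuation. Therefore

$$I(M':Y|Z)\le\gamma^3,\qquad\mathbb E\,\Delta(\nu)\le\gamma^3,\qquad\mathbb E[\mu(\nu)\Delta_0(\nu)]=O(\gamma).$$

Only Bob's rounds contribute to $I(M':YZ|X)$. Applying (D1) to each of them gives $I(M':YZ|X)=O(\gamma)$.

Let $\gamma\to0$ and pass to a weak limit. We obtain a random distribution $\nu$ with mean $p$ such that, almost surely,

$$\nu(y,z|x)=p(y,z|x),\qquad\nu(y|z)=p(y|z),\qquad\Delta(\nu)=0,\qquad\mu(\nu)\Delta_0(\nu)=0 .$$

If $\Delta_0(\nu)=0$, then $\nu$ attains zero defect with no messages. Otherwise $\mu(\nu)=0$. Since $\nu(y|z)=p(y|z)$, some value of $Z$ is then missing from $\nu$, and $\nu$ attains zero defect by induction.

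In finite dimensions, the mean of a random vector lies in the convex hull of any set that contains the vector almost surely. So $p=\sum_mw_m\nu_m$ for finitely many such distributions $\nu_m$. Let Alice announce $m$ with probability $w_m\nu_m(x)/p(x)$. This message produces the posterior $\nu_m$ and satisfies $I(M:Y|Z)=0$. Following it with the protocol for $\nu_m$ gives zero defect for $p$. ∎
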